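# Product Forms for Unlimited-Server Reactive Allocation with General Service and Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson and Eager found product forms for two policies that allocate an unlimited number of servers, assuming exponential service and setup times. We ask what produces these forms and how far they extend. We consider Poisson arrivals and reactive policies in which a freed server takes the oldest waiting request or is released, while new servers are activated by a rule derived from an arbitrary monotone function of the waiting times. For every service time distribution with finite mean, the waiting requests in steady state are independent of the busy servers. They are distributed exactly as in a clearing system, in which one activation removes the whole queue. This covers general setup times, provided that each waiting request runs its own setup and cancels it on entering service. With exponential service and a cap on busy servers, we obtain an exact multi-server Fuhrmann–Cooper decomposition. For exponential times we also extend the proactive product form to several spare servers, using randomized release, and bound the gap between a threshold policy and the optimal policy.

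**Index Terms:** Dynamic server allocation, Setup times, Product form, Insensitivity, Stochastic decomposition

## I. Introduction

A cloud service that releases idle servers saves money, but its requests must then wait while servers are set up. This delay is hard to calculate. A waiting request may be picked up by a new server or by one that has just finished, so the queue and the server pool drive each other.

Carlsson and Eager [1] found that the two nevertheless separate under their reactive unlimited server policy: the numbers of waiting requests and of busy servers are independent. They found a second product form for a proactive policy with one spare server. Both were verified from Markov balance equations and described as unexpected. Their reactive solution has a further curious feature. Finishing servers remove requests from the queue, yet the queue length distribution does not involve the service rate.

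In this paper we ask whether that queue depends on the service process at all, and what distribution it has under other allocation rules.

First, we solve the unlimited server model for a class of *monotone* reactive policies and arbitrary service times (Theorem 1). The class includes the reactive policy of [1], batching, waiting time thresholds, and one generally distributed setup per request. To find the queue length distribution and the activation rate, one may ignore service entirely and pretend that each activation empties the queue.

Second, for exponential service and at most $c$ busy servers, we show that the same random variable is added independently to the M/M/$c$ queue (Theorem 2). A monotone policy therefore adds the same mean delay for every $c$. For exponential service and setup times, we also give a product form with any number of spare servers (Theorem 3).

Finally, we compare with optimal policies when each activation costs a fixed fee (Theorem 4). Among policies that hold no idle server, a queue length threshold minimizes the worst-case overhead over all service time distributions.

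*Outline:* Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV defines and solves the policies. Sec. V treats optimality, Sec. VI gives closed forms, and Sec. VII concludes. Two proofs are completed in the Appendix.

## II. Related Work

For one server, Welch [2] analyzed general setup times. Fuhrmann and Cooper [3] showed that the number of requests in a vacation system is the M/G/1 number plus an independent copy of the number present while the server is off.

The exact multi-server results closest to ours assume exponential times. Romani [4] and Moder and Phillips [5] add a server whenever the queue reaches a threshold. Artalejo et al. [6] allow one setup at a time. For that model, Gandhi et al. [7] show that the response time is the M/M/$c$ response time plus a setup time (see also Phung-Duc [8]). They also solve an infinite-server model with parallel setups. The reactive policy of [1] allows up to $s$ setups at once.

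Beyond exponential times, Gandhi and Harchol-Balter [9] give an approximate decomposition for general service and one exponential setup at a time. Hong and Scully [10] bound the suboptimality of Gittins scheduling under general setups. Williams et al. [11] determine the mean wait within a constant factor for long deterministic setups and large offered load. Their model cancels the most recently started setup, and our theorems do not cover it.

Our method draws on classical ideas: quasi-reversibility and symmetric queues [12], networks with signals [13], and rates derived from a balance function [14]. With one setup per request, our queue distribution is that of a critically loaded single-server queue with impatient customers [15]. Clearing systems are treated by Stidham [16], and their optimal threshold is due to Ross [17].

To our knowledge, three things are new:

1. The reactive product form is exactly insensitive to the service time distribution.
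2. The product form and the finite-server decomposition hold for all monotone policies, including ones with simultaneous non-exponential setups.
3. The proactive product form extends beyond one spare server.

## III. System Description and Metrics

Requests arrive as a Poisson process of rate $\lambda$ and share one queue. Their service requirements are i.i.d., with distribution $F$ on $(0,\infty)$ and finite mean $1/\mu$, and are hidden from the policy. Let $\rho=\lambda/\mu$. An *activation* is the event that a new server becomes ready. The system starts empty, and "steady state" refers to its long-run distribution.

When $k$ servers are busy, each works at speed $v_k>0$. Unless stated otherwise $v_k=1$, as in [1]. Other speeds model server instances that compete for a host.

The objective in [1] is $\omega\lambda R+C$. Here $R$ is the mean response time, $\omega>0$ is a weight, and $C$ is $\mu$ times the mean number of servers that are busy, idle or in setup. Service itself contributes $(\omega+\mu)\rho$ under every stable policy. We call the remainder the *overhead*.

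Let $Q$ be the number of waiting requests, $I$ the number of idle servers, and $\sigma$ the activation rate. With exponential setups of mean $\Delta$, the mean number of setups in progress is $\Delta\sigma$. The overhead is then

$$J=\omega E[Q]+\gamma E[I]+K\sigma, \tag{1}$$

with $\gamma=\mu$ and $K=\mu\Delta$. In Sec. V we allow any positive idle cost $\gamma$ and activation fee $K$.

## IV. Policies and Models

### A. Monotone Reactive Policies

Describe the queue by the ages $x=(x_1\ge\dots\ge x_n)$ of its waiting requests, with $x_j=0$ for $j>n$. Write $x+t$ for the same requests $t$ time units later, and $x\cup u$ for $x$ with an additional request of age $u$. The measure $dx$ is Lebesgue measure on ordered vectors of each length, with unit mass on the empty queue $\emptyset$.

Let $\Phi$ be a symmetric function of the ages, with values in $[0,1]$ and $\Phi(\emptyset)=1$. We call $\Phi$ *monotone* if it is right-continuous and nonincreasing in the ages, and $\Phi(x\cup u)\le\Phi(x)$. It defines the following policy.

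1. A server that completes a request takes the oldest waiting request. If there is none, it is released.
2. An arrival that finds the queue $x$ joins it with probability $\Phi(x\cup0)/\Phi(x)$. Otherwise it receives a new server at once.
3. Waiting request $j$ receives a new server at rate $-\partial\log\Phi(x)/\partial x_j$.

To include deterministic delays, we state rule 3 without smoothness. The distributional derivatives $\nu_j=-\partial\Phi/\partial x_j$ are nonnegative measures; put $\nu=\sum_j\nu_j$. If no other event intervenes, the probability of no activation in the next $t$ time units is $\Phi(x+t)/\Phi(x)$. An activation at ages $x$ goes to request $j$ with probability $(d\nu_j/d\nu)(x)$.

By Fubini's theorem, $\nu_j$ is the integral of the Stieltjes measures $-d\Phi$ along lines in coordinate direction $j$. The same holds for $\nu$ in direction $(1,\dots,1)$. In particular, tied ages have $\nu$-measure zero.

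| Policy | How servers are activated | $\Phi(x)$ |
|---|---|---|
| Reactive [1] | $\min(n,s)$ exponential setups are in progress | $e^{-(x_1+\dots+x_s)/\Delta}$ |
| Batching | One exponential setup runs while $n\ge b$ | $e^{-x_b/\Delta}$ |
| Setup per request | Each request runs its own setup, with distribution $G$, and cancels it if given a freed server | $\prod_{j\le n}(1-G(x_j))$ |
| Threshold | Immediately, when $b$ requests would be waiting | $\mathbf 1\{n<b\}$ |
| Budget | Immediately, for a uniformly chosen request, when the ages sum to $K/\omega$ | $\mathbf 1\{\sum_jx_j<K/\omega\}$ |

When activation depends only on $n$, the choice of request does not affect the queue length process. Any order of service may then be used.

The *clearing system* for $\Phi$ has no servers. It starts empty and follows rules 2 and 3 until the first activation, at time $T$. It then discards all requests and starts again. We assume throughout that $E[T]<\infty$, which holds in each example above.

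Given the arrivals, the probabilities in rules 2 and 3 telescope, so the probability that $T>t$ is $\Phi$ evaluated at the ages at time $t$. The expected time per cycle spent at $x$ therefore has density

$$\int_{x_1}^\infty\lambda^ne^{-\lambda t}\Phi(x)\,dt=\frac{w(x)}{\lambda},\qquad w(x)=\lambda^ne^{-\lambda x_1}\Phi(x). \tag{2}$$

Hence the clearing system has steady-state density $w/Z$, where $Z=\int w\,dx=\lambda E[T]$. Let $Q_\Phi$ denote its steady-state queue length.

### B. Unlimited Server

Label each state by $(x,y)$. The list $y$ contains a pair $(\xi,S)$ for each busy server, where $S$ is the requirement of its request and $\xi<S$ is the work done so far. Define probabilities $\pi_k$ by

$$k\mu v_k\pi_k=\lambda\pi_{k-1}, \tag{3}$$

assuming that this sequence can be normalized. At unit speeds $\pi$ is Poisson with mean $\rho$. Let $\Pi$ be the law of $y$ under which the number of pairs has distribution $\pi$, and the pairs are i.i.d. with law $\mu\,d\xi\,F(dS)$ on $\{0\le\xi<S\}$.

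Consider the measure $M=w(x)\,dx\,\Pi(dy)$. Appendix A shows that it generates the following flows:

- (i) Arrivals have flow $\lambda w(x)\,dx\,\Pi(dy)$.
- (ii) Completions have flow $\lambda w(x)\,dx\,\Pi(dy)$, where $y$ lists the *other* busy servers.
- (iii) Activations for request $j$ under rule 3 have flow $\lambda^ne^{-\lambda x_1}\nu_j(dx)\,\Pi(dy)$.

We now compute the flow of service starts that leave behind a queue $x$ of length $n$. The starting request is an arrival served at once, a request of age $u$ given a new server, or a request of age $u>x_1$ given a freed server. After removing the common factor $\lambda^{n+1}dx\,\Pi(dy)$, these three flows sum to

$$e^{-\lambda x_1}\big[\Phi(x)-\Phi(x\cup0)\big]-\int_{(0,\infty)}e^{-\lambda\max(x_1,u)}\,d_u\Phi(x\cup u)+\int_{x_1}^\infty\lambda e^{-\lambda u}\Phi(x\cup u)\,du .$$

By the product rule, the last two terms equal

$$-\int_{(0,\infty)}d_u\Big[e^{-\lambda\max(x_1,u)}\Phi(x\cup u)\Big]=e^{-\lambda x_1}\Phi(x\cup0).$$

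The total is $e^{-\lambda x_1}\Phi(x)$. Thus

$$\text{flow of service starts leaving }(x,y)\text{ behind}=\lambda w(x)\,dx\,\Pi(dy). \tag{4}$$

This equals the completion flow (ii). Service starts and completions balance separately for each queue state, which is the source of the product form. Appendix A deduces the following from (4).

**Theorem 1.** *Consider unlimited servers, a monotone policy with $E[T]<\infty$, any $F$ with finite mean, and any speeds for which (3) can be normalized. The steady-state law is*

$$\frac{\lambda^ne^{-\lambda x_1}\Phi(x)}{\lambda E[T]}\,dx\;\Pi(dy). \tag{5}$$

*Thus the waiting requests are independent of the busy servers and are distributed as in the clearing system. The activation rate is $\sigma=1/E[T]$.*

Let $A(t)$ count the arrivals in a clearing cycle up to time $t$. At unit speeds, Little's Law and the renewal-reward theorem give

$$R=\frac1\mu+\frac{E\int_0^TA(t)\,dt}{\lambda E[T]},\qquad J=\frac{K+\omega E\int_0^TA(t)\,dt}{E[T]}. \tag{6}$$

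In particular, the reactive policy formulas for $R$ and $C$ in [1] hold unchanged for every service time distribution with mean $1/\mu$.

### C. Capped Server

Now let service be exponential, and allow at most $c$ busy servers, where $\lambda<c\mu$. While $c$ servers are busy, rules 2 and 3 are suspended and all arrivals wait. Setups in progress do not count against the cap. This convention makes no difference for policies that run one setup at a time.

We compare with an auxiliary unlimited system having speeds $v_k=\min(1,c/k)$. Its completion rate is $\mu\min(k,c)$, and (3) makes $\pi$ the M/M/$c$ distribution. While $k<c$, the two systems follow identical rules.

Once $k$ reaches $c$, the total number of requests in each system rises at rate $\lambda$ and falls at rate $c\mu$. In both systems, $k$ decreases only when the queue is empty. Both therefore return to $k<c$ exactly when the total first reaches $c-1$, and both then have an empty queue and $c-1$ busy servers.

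The systems can thus be coupled to have equal totals at all times, with $\min(k,c)$ busy servers in the capped one. Its releases are the auxiliary releases that leave fewer than $c$ servers. By (ii), these have rate $\lambda\sum_{k<c}\pi_k/Z$. Applying Theorem 1 proves the following.

**Theorem 2.** *Consider exponential service, a cap $c>\rho$ on busy servers, and a monotone policy with $E[T]<\infty$. Let $N$ be the steady-state number of requests in the ordinary M/M/$c$ queue, independent of $Q_\Phi$. The numbers of waiting requests and busy servers are jointly distributed as*

$$\big(Q_\Phi+(N-c)^+,\ \min(N,c)\big).$$

*Consequently,*

$$R=R_{M/M/c}+\frac{E[Q_\Phi]}{\lambda},\qquad \sigma=\frac{P(N<c)}{E[T]}. \tag{7}$$

For $c=1$ this is the decomposition of [3] with exponential service. For $\Phi(x)=e^{-x_1/\Delta}$ it is the decomposition of [7], [8].

### D. Proactive Unlimited Server

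Here service and setup times are exponential. Fix an integer $d\ge1$. The policy keeps at least $d$ servers ready. It starts and cancels setups so that idle servers and setups in progress always total $d$.

Label each state by $(i,k)$, where $d+k$ servers are ready and $i+k$ requests are present. With $a_i=\min(i,d)$, there are $a_i$ setups, $d-a_i$ idle servers and $k+a_i$ busy servers. A server that completes a request in this state is released with probability

$$\frac{k}{k+a_i}\cdot\frac{d-a_i}{d}.$$

For $d=1$ this is the proactive policy of [1]. The transitions from $(i,k)$ are:

| Event | New state | Rate |
|---|---|---|
| Arrival | $(i+1,k)$ | $\lambda$ |
| Setup ends | $(i-1,k+1)$ | $a_i/\Delta$ |
| Completion, server kept | $(i-1,k)$ | $\mu a_i(1+k/d)$ |
| Completion, server released | $(i,k-1)$ | $\mu k(1-a_i/d)$ |

Define $r\in(0,1)$ and $\theta$ by

$$\lambda=d\mu r+\mu\theta,\qquad \theta=\frac{dr}{\mu\Delta(1-r)}. \tag{8}$$

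The solution is unique, because $d\mu r+\mu\theta$ increases from $0$ to $\infty$ with $r$. Let $q$ be the M/M/$d$ distribution at utilization $r$, so that $a_iq_i=dr\,q_{i-1}$. Put $p_{i,k}=q_ie^{-\theta}\theta^k/k!$.

After division by $p_{i,k}$, the four flows into $(i,k)$ are, in the order of the table,

$$\frac{\lambda a_i}{dr}=a_i\Big(\mu+\frac1\Delta+\frac{\mu\theta}{d}\Big),\qquad \mu(1-r)k,\qquad d\mu r+\mu rk,\qquad \mu\theta\Big(1-\frac{a_i}{d}\Big).$$

By (8) they sum to $\lambda+a_i(\mu+1/\Delta)+\mu k$, which is the rate out. The chain is irreducible and its mean transition rate under $p$ is finite. This proves the following.

**Theorem 3.** *With exponential service and setup times, this policy has steady-state probabilities $p_{i,k}=q_ie^{-\theta}\theta^k/k!$. Hence*

$$R=\frac1\mu+\frac{r}{\lambda(1-r)}\sum_{i\ge d}q_i,\qquad C=\lambda+d\mu .$$

The probability of waiting, $\sum_{i\ge d}q_i$, is thus given by the Erlang C formula for $d$ servers.

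## V. Optimal Policies

We now take unlimited servers at unit speed and use the overhead (1), allowing immediate activation for the fee $K$. For a general policy, $J$ is the upper limit of the expected average overhead. Lower bounds in this setting also apply to every policy with exponential setups in [1].

Under the threshold policy, $Q_\Phi$ is uniform on $\{0,\dots,b-1\}$ and $E[T]=b/\lambda$. For every $F$, the best threshold therefore has overhead

$$J^*=\min_{b\ge1}\Big[\frac{K\lambda}{b}+\frac{\omega(b-1)}{2}\Big]. \tag{9}$$

With exponential setups, this value is approached by running many setups in parallel whenever $b$ requests wait. Appendix B proves the following lower bound.

**Theorem 4.** *With exponential service, every nonanticipating policy satisfies*

$$\Big(1+\frac{K\mu}{\omega}\Big)J\ \ge\ \frac{J^*}{\sqrt{1+\omega/\gamma}}-\frac K2\sqrt{\lambda\mu}. \tag{10}$$

*For policies that never hold an idle server, the divisor $\sqrt{1+\omega/\gamma}$ can be omitted.*

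*1) Unknown service times.* Fix $\lambda$, $\omega$ and $K$, and let $\mu\to0$ in (10). Every policy without idle servers has worst-case overhead at least $J^*$ over all distributions $F$ of finite mean, even if it is told $F$. The threshold policy attains $J^*$ for all $F$, so it is minimax in this class. A monotone policy has the same overhead for all $F$, so the threshold policy is also the best monotone policy for each $F$.

*2) Gap to the unrestricted optimum.* Take exponential service, $\omega=\gamma=\mu$ and $K=\mu\Delta$, as in the main comparisons of [1]. Suppose that $\lambda\Delta\ge1$ and $\mu\Delta<2$. For $z\ge1$ and integers $b\ge1$ we have $z^2/b+(b-1)/2\ge z$, so $J^*\ge\mu\sqrt{\lambda\Delta}$. Substituting in (10) gives, for every policy,

$$\frac{J^*}{J}\le\frac{\sqrt2\,(1+\mu\Delta)}{1-\sqrt{\mu\Delta/2}}.$$

This bound tends to $\sqrt2$ as $\mu\Delta\to0$. We make no such claim for long setups.

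*3) Unknown arrival rate.* The budget policy uses neither $\lambda$ nor $F$. Each of its clearing cycles incurs waiting cost exactly $K$, so (6) gives $J=2K/E[T]$.

We apply the argument of Dooly et al. [18] for delayed acknowledgments. Run the budget and threshold clearing systems on the same arrivals. During each budget cycle, the threshold system either clears or keeps all of that cycle's arrivals waiting. It pays at least $K$ in either case. Hence $J^*\ge K/E[T]$, and $J\le2J^*$ for all $\lambda$ and $F$.

As $\lambda K/\omega\to\infty$, the law of large numbers gives $T\sqrt{\lambda\omega/(2K)}\to1$ in probability. Fatou's lemma then gives $J\le(1+o(1))\sqrt{2K\lambda\omega}$. Since $J\ge J^*\ge\sqrt{2K\lambda\omega}-\omega/2$, it follows that $J/J^*\to1$.

## VI. Performance Comparisons

### A. Batching

Here $E[T]=b/\lambda+\Delta$ and $E\int_0^TA\,dt=b(b-1)/(2\lambda)+b\Delta+\lambda\Delta^2$. For exponential service, Theorem 2 gives

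$$R=R_{M/M/c}+\Delta+\frac{b(b-1)}{2\lambda(\lambda\Delta+b)},\qquad C=\lambda+\mu P(N<c)\frac{\lambda\Delta}{\lambda\Delta+b}.$$

At $c=1$ these are the batching formulas of [1]. With unlimited servers they hold for every $F$, after replacing $R_{M/M/c}$ by $1/\mu$ and $P(N<c)$ by $1$.

### B. General Setup Times

Consider one setup per request, and put $H(t)=\int_0^t(1-G(u))\,du$. Integrating over the ages first in (2) gives

$$\int z^nw(x)\,dx=\int_0^\infty\lambda e^{-\lambda t+z\lambda H(t)}\,dt. \tag{11}$$

The mean delay added by setups is therefore

$$\frac{E[Q_\Phi]}{\lambda}=\frac{\int_0^\infty H(t)\,e^{-\lambda(t-H(t))}\,dt}{\int_0^\infty e^{-\lambda(t-H(t))}\,dt}. \tag{12}$$

With unlimited servers this holds for every $F$, and $C=\lambda+\mu E[Q_\Phi]$. With exponential service it holds for every cap $c>\rho$.

At high request rates, the delay depends on the shortest possible setup. If the support of $G$ begins at $\delta>0$, dominated convergence shows that (12) tends to $\delta/2$ as $\lambda\to\infty$.

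For exponential setups, the clearing probabilities instead satisfy $(\lambda+i/\Delta)P(Q_\Phi=i)=\lambda P(Q_\Phi=i-1)$. Multiplying by $i$ and summing gives $E[Q_\Phi^2]=\lambda\Delta$. The added delay is then at most $\sqrt{\Delta/\lambda}$, which tends to zero.

### C. Deterministic Setup Times

When every setup takes time $\Delta$, (11) gives $E[z^{Q_\Phi}]=E[e^{-\lambda(1-z)V}]$. Here $V$ equals $\Delta$ with probability $1/(1+\lambda\Delta)$ and is otherwise uniform on $[0,\Delta]$.

Requests enter service in arrival order, and no request's wait $W$ depends on later arrivals. Under these conditions the distributional form of Little's Law [19] gives $E[z^Q]=E[e^{-\lambda(1-z)W}]$. For exponential service, Theorem 2 therefore yields the independent sum

$$W\overset{d}{=}W_{M/M/c}+V,\qquad E[V]=\frac{\Delta(2+\lambda\Delta)}{2(1+\lambda\Delta)}.$$

With unlimited servers, $W\overset{d}{=}V$ for every $F$.

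Williams et al. [11, Eq. (4)] use this single-server expression as a low-load approximation for their model. With one setup per request, it is exact for every stable load and number of servers. At large loads their policy, which cancels the newest setup, has a much smaller delay, so the two models should not be confused.

## VII. Conclusions

The reactive product form of [1] arises because service starts and completions balance at each queue state. The same balance holds for every monotone policy and every service time distribution, and it reduces the unlimited server system to a clearing system. With exponential service, it also carries single-server delay formulas over to any number of servers.

We have not treated a finite cap together with general service times, holding-on delays, or cancellation of the newest setup. The proactive result remains restricted to exponential times.

## Appendix

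### A. Completion of the Proof of Theorem 1

Call an arrival, completion or activation a *jump*. Between jumps, each age grows at rate $1$ and each $\xi$ at rate $v_k$. Define a finite measure $\beta=\beta_1+\beta_2+\beta_3$ on states just after a jump:

- $\beta_1$ gives $(x\cup0,y)$ the weight $w(x\cup0)\,dx\,\Pi(dy)$.
- $\beta_2$ gives $(x,y\cup(0,S))$ the weight $\lambda w(x)\,dx\,\Pi(dy)\,F(dS)$.
- $\beta_3$ gives $(\emptyset,y)$ the weight $\lambda\Pi(dy)$.

*Step 1: Started from $\beta$, the occupation measure until the next jump is $M$, and that jump has the flows (i)–(iii).*

Almost every nonempty state lies on a unique ray of the deterministic motion whose origin has exactly one age or one $\xi$ equal to zero. Use the origin and the elapsed time $t$ as coordinates, and let $p(t)$ be the density of $M$ along a ray. Let $\tau$ be the time of the first completion on the ray, with $\tau=\infty$ if no server is busy.

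By (3), configurations $y\cup(\xi,S)$ with $k$ servers have $\Pi$-measure

$$\frac{\lambda}{v_k}\,d\xi\,F(dS)\,\Pi(dy)=\lambda\,dt\,F(dS)\,\Pi(dy). \tag{13}$$

Hence $p(0)$ is the density of $\beta_2$ at origins with a zero $\xi$. At origins with a zero age, it is the density of $\beta_1$ by definition.

Suppose the queue $x$ at the origin is nonempty. Then

$$p(t)=p(0)\,e^{-\lambda t}\,\frac{\Phi(x+t)}{\Phi(x)}\,\mathbf 1\{t<\tau\}.$$

This is $p(0)$ times the probability of no jump by time $t$. The occupation density is therefore $p$, and the next jump has measure $-dp$.

On each line $\Phi$ has at most countably many discontinuities, so for almost every ray $\tau$ is not one of them. The product rule splits $-dp$ into three parts:

- Arrivals contribute $\lambda p\,dt$, which integrates over rays to (i).
- Completions contribute mass $p(\tau-)$ at $\tau$, which integrates to (ii) by (13) at $\xi=S$.
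- Activations contribute the term containing $-d_t\Phi(x+t)$. It integrates to $\lambda^ne^{-\lambda x_1}\nu(dx)\Pi(dy)$, and multiplying by $d\nu_j/d\nu$ gives (iii).

Suppose instead that the queue is empty and a server is busy. Then $p$ is constant on $[0,\tau)$. The measure $\beta_3$ adds mass along the ray at rate $\lambda p(0)$, and arrivals remove mass at rate $\lambda$. The mass reaching $t<\tau$ is

$$p(0)\Big(e^{-\lambda t}+\int_0^t\lambda e^{-\lambda(t-u)}du\Big)=p(0).$$

So the occupation density is again $p$, and (i) and (ii) follow as before. Finally, the empty system has $\beta$-mass $\lambda\pi_0$ and mean holding time $1/\lambda$, giving its $M$-mass $\pi_0$.

*Step 2: The measure $\beta$ is invariant for the jump chain.*

Arrivals that wait produce $\beta_1$, since $\lambda w(x)\Phi(x\cup0)/\Phi(x)=w(x\cup0)$. Completions that find an empty queue produce $\beta_3$, since $w(\emptyset)=1$. Every other jump starts a service with a fresh requirement drawn from $F$. By (4), these jumps produce $\beta_2$.

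*Step 3: The steady state is $M/Z$.*

We use the Palm inversion construction [20, Ch. 1]: if the jump chain is stationary and its holding times are positive with finite mean, then the normalized occupation measure between jumps is stationary in continuous time. Thus $M/Z$ is stationary, with jump flow $\beta/Z$.

This stationary process cannot remain forever without a busy server, since its queue would then tend to infinity. From any state with a busy server, it empties with positive probability, namely if no request arrives for long enough. Poincaré recurrence and Lévy's zero-one law now imply that it visits the empty state almost surely. It regenerates there, so $M/Z$ is the long-run law from an empty start.

Activations and releases occur at equal rates. The release rate is the total mass of $\beta_3/Z$, which is $\lambda/Z=1/E[T]$. ∎

### B. Proof of Theorem 4

Assume $J<\infty$. Let $B$ be the number of busy servers, put $X=Q-I$, and define $\ell(j)=\omega j^++\gamma j^-$. Then $\ell(X)\le\omega Q+\gamma I$. Choose $L>0$ so that $\sum_j(L-\ell(j))^+=\lambda K$, and set

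$$g(j)=\frac1\lambda\sum_{i\le j}(L-\ell(i))^+\in[0,K],\qquad f(j)=\sum_{i<j}g(i).$$

The sums run over all integers. For policies without idle servers, restrict them to nonnegative integers.

An arrival raises $f(X)$ by $g(X)$, and a completion lowers it by $g(X-1)$. An activation lowers it by at most $K$, and a release does not lower it. The drift due to arrivals and completions is

$$\lambda g(X)-\mu Bg(X-1)=(L-\ell(X))^+-\mu(B-\rho)g(X-1)\ \ge\ L-\ell(X)-K\mu(B-\rho)^+ .$$

By Dynkin's formula, the expected overhead incurred in $[0,t]$ is at least

$$Lt-K\mu\,E\!\int_0^t(B-\rho)^+du-E[f(X_t)]. \tag{14}$$

Let $Y$ be the number of requests present. Let $Y^\circ\le Y$ be the number that would be present if the same requests never waited. Each request's additional time in the system is at most its waiting time, so $\int_0^t(Y-Y^\circ)\,du\le\int_0^tQ\,du$. Also, $Y^\circ$ is Poisson with mean at most $\rho$, so $E(Y^\circ-\rho)^+\le\sqrt\rho/2$. Since $B\le Y$,

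$$E\!\int_0^t(B-\rho)^+du\le E\!\int_0^tQ\,du+\frac{t\sqrt\rho}{2}.$$

Because $J<\infty$, $E[Q_t]$ is bounded along some sequence $t\to\infty$. So is $E[f(X_t)]$, since $f(X)\le f(0)+KQ$. Dividing (14) by $t$ along this sequence gives

$$\Big(1+\frac{K\mu}{\omega}\Big)J\ge L-\frac K2\sqrt{\lambda\mu}.$$

It remains to compare $L$ with $J^*$. For $z\ge0$, let

$$\psi(z)=\sum_{j\ge0}(z-\omega j)^+=\max_{b\ge1}\Big[bz-\frac{\omega b(b-1)}2\Big].$$

This function is strictly increasing, and (9) gives $\psi(J^*)=\lambda K$. For policies without idle servers, it follows that $L=J^*$.

In general, put $\kappa=\sqrt{1+\omega/\gamma}$. Since $\psi'(z)\ge z/\omega$ almost everywhere,

$$\psi(\kappa L)\ge\psi(L)+\frac{L^2}{2\gamma}\ge\psi(L)+\sum_{j\ge1}(L-\gamma j)^+=\lambda K.$$

Hence $L\ge J^*/\kappa$, which proves (10). ∎
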